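# Eluder-based Lower Bounds for Contextual MDPs: The Log-Loss Oracle Cannot Be Stabilized

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether repeated calls to an offline log-loss oracle, on reweighted or invented data, can reduce its *stability error* in Contextual Markov Decision Processes (CMDPs). This error is the cumulative squared Hellinger error of each estimate on the next policy played, and Levy et al. (2024) bound it through the Eluder dimension $d$ of the dynamics class $\mathcal P$. We prove that every estimator making polynomially many calls has stability error $\Omega(\min\{d,\sqrt{|S||A|T},T\})$ on some class with $\log|\mathcal P|=\mathrm{polylog}(T)$. Here $T$ is the number of episodes, and $S$ and $A$ are the state and action spaces. The bound holds for i.i.d. contexts and policies announced in advance, and one call per episode on the raw data matches it up to logarithmic factors. We also show that when the contexts $\mathcal C$ arrive in a fixed, known order, every oracle-efficient learner has regret $\Omega(\min\{T,\sqrt{|\mathcal C||S||A|T}\})$, the cost of learning each context separately. For polynomially large $T$, the $\Omega(d)$ error and the regret bound persist even against log-loss and least squares oracles that accept negative weights.

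## 1. Introduction

In many reinforcement learning problems the environment changes between episodes according to observed side information, such as the profile of a user. Contextual MDPs (Hallak et al., 2015) model this by attaching an MDP to every context. To generalize across contexts, the learner assumes that the dynamics belong to a class $\mathcal P$. The class is too large to enumerate, so it is accessed through an oracle.

Two kinds of oracle are in use. An *offline* oracle fits a given data set. An *online* oracle must be accurate on the next policy played, whatever that policy is. Online oracles give $\sqrt T$ regret for arbitrary context sequences (Foster et al., 2021; Levy et al., 2023), but their generic implementation enumerates the class.

Levy et al. (2024) connected the two. They showed that the outputs of the offline log-loss oracle have cumulative online error, which they call the stability error, roughly linear in the Hellinger Eluder dimension of $\mathcal P$. This is the only place where that dimension enters their regret analysis. Later algorithms for i.i.d. contexts removed the dimension by working around the stability error (Qian et al., 2024; Levy et al., 2026a,b).

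In this work we ask about the error itself. The instability could be an artifact of calling the oracle once per episode on the observed data. A learner could also resample, perturb or invent data, and aggregate many answers. *Can any such procedure stabilize the oracle, so that the Eluder dimension costs oracle calls rather than accuracy?* We show that none can.

**Contributions.** We prove that the plain log-loss minimizer is optimal among all oracle-efficient estimators, up to logarithmic factors, already on classes of quasi-polynomial size (Theorem 3.1). Enumerating these classes would give polylogarithmic error. We then show that the i.i.d. assumption is essential for generalizing across contexts with this oracle: for a known order of contexts, the regret is as large as if there were no function class (Theorem 3.2). Finally, we extend the bounds to probabilities bounded away from zero, to least squares oracles, and to negative weights (Theorem 3.3). The proofs use *masking chains*, which are long sequences of small classes, each hiding the next from the oracle.

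**Comparison with Wu (2026).** This is the closest lower bound that we know. For a binary class $G$ on $N$ known points, with $\log|G|$ of order $N^\beta$, Wu shows that polynomially many weighted ERM calls leave $\Omega_\beta(\sqrt{N\log|G|})$ mistakes. That proof also amplifies hardness by composing instances while keeping the class small. The square root cannot be improved for binary classes, since random playout (Rakhlin et al., 2012) attains it. We show that classes of probabilities are much harder: the error is *linear* in $N$ although $\log|G|$ is polylogarithmic.

**The offline-to-online literature.** Foster et al. (2024) study a learner that knows the class and sees only the outputs of an offline estimator. Our learner sees the data and chooses the oracle's inputs, but cannot enumerate the class. Upper bounds of order $\sqrt T$ for the plain estimator under coverage or smoothness conditions appear in Foster et al. (2024) and Block et al. (2024). Block et al. (2024) and Chen and Yu (2026) give lower bounds for ERM itself. Ours apply to every algorithm.

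**Additional Related Work.** Hazan and Koren (2016) proved that optimization oracles do not suffice for efficient online learning. The algorithm-independent bounds of Block et al. (2022) and Haghtalab et al. (2022) for smoothed adversaries restrict the running time to a small power of the inverse smoothness. In our setting the inverse smoothness is at most $|S||A|$, which may be constant, and the learner may query the whole domain many times. With an optimization oracle over *policies*, knowing the contexts in advance gives sublinear regret in contextual bandits (Syrgkanis et al., 2016). Theorem 3.2 with $|\mathcal C|=T$ rules this out for the log-loss oracle. Revealing an instance one link at a time is a classical device in oracle complexity (Nemirovski and Yudin, 1983).

## 2. Preliminaries

### 2.1 Episodic Loop-Free Contextual MDPs

The finite state space $S$ is divided into layers $S_0=\{s_0\},S_1,\dots,S_H$, and every transition leads to the next layer. In context $c\in\mathcal C$, action $a\in A$ at state $s$ leads to a state drawn from $P_\star^c(\cdot|s,a)$. In episode $t$ a context $c_t$ arrives, a context-dependent policy $\pi_t$ is played, and the trajectory is observed. Rewards are known throughout. The regret $\mathcal R_T$ is the sum, over episodes, of the optimal value in context $c_t$ minus the value of $\pi_t$ in that context.

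### 2.2 Problem Setup: Stabilizing an Offline Oracle

Let $D_H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, and let the contexts be i.i.d. Before episode $t$, an *estimator* outputs dynamics $\widehat P_t$, which need not lie in $\mathcal P$. Its stability error is

$$\mathrm{Stab}_T=\sum_{t=1}^T\mathbb E_c\,\mathbb E_{\pi_t(c;\cdot),P_\star^c}\Big[\sum_{h=0}^{H-1}D_H^2\big(P_\star^c(\cdot|s_h,a_h),\widehat P_t^c(\cdot|s_h,a_h)\big)\Big].$$

The estimator does not choose the policies. If it can enumerate $\mathcal P$, then a Bayesian mixture for each layer gives $\mathbb E\,\mathrm{Stab}_T\le H\log|\mathcal P|$.

### 2.3 Metric Eluder Dimension

We use the definition of Levy et al. (2024), which extends that of Russo and Van Roy (2013). A triple $x=(c,s,a)$ is $\epsilon$-independent of $x_1,\dots,x_n$ if some $P,P'\in\mathcal P$ satisfy

$$\sum_{i\le n}D_H^2(P(x_i),P'(x_i))\le\epsilon^2<D_H^2(P(x),P'(x)).$$

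We write $d_E(\mathcal P)$ for the length of the longest sequence in which every element is $\epsilon$-independent of its predecessors for some $\epsilon\ge T^{-1/2}$. Such a sequence has no repetitions and contains no triple on which the whole class agrees. Hence

$$d_E(\mathcal P)\le\#\{x:\ P(x)\ne P'(x)\text{ for some }P,P'\in\mathcal P\}.\tag{1}$$

### 2.4 Function Class Assumptions

**Realizability.** The class $\mathcal P$ is finite and contains $P_\star$.

**Offline oracles.** An oracle receives any finite list of weighted records, observed or invented. It returns the full table of an exact minimizer over $\mathcal P$ of

$$\sum_j w_j\log\frac1{P^{c_j}(s_j'|s_j,a_j)}\quad\text{(log loss)}\qquad\text{or}\qquad\sum_j w_j\big(P^{c_j}(s'_j|s_j,a_j)-y_j\big)^2\quad\text{(least squares)}.$$

Here $w_j>0$ and $y_j\in[0,1]$. A *signed* oracle accepts all real $w_j$ and $y_j$. Ties are broken by a fixed order on $\mathcal P$, which is part of the instance.

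A *$Q$-call algorithm* is a randomized algorithm with unlimited computation that accesses $\mathcal P$ only through at most $Q$ oracle calls. It knows the context distribution or the context order and, if it is an estimator, all the policies.

## 3. Construction and Main Results

All our instances share one structure, which we call a *frame*. Fix $|A|\ge2$ and a power of two $W\ge1$. The first layers form a deterministic binary tree with $W$ leaves. Every action at a leaf leads to one of two states, $s_+$ or $s_-$, and both lead to the final state. The reward is $1$ at $s_+$ and $0$ elsewhere. We call the probability of moving to $s_+$ the *success probability*.

At each leaf one action is *idle* and has success probability $1/4$. The other leaf-action pairs are *test pairs*, and $K$ denotes their number. Thus

$$|S|=2W+2,\qquad H=\log_2W+2,\qquad K=W(|A|-1)\ge|S||A|/8.$$

Only the success probabilities of the test pairs are unknown. The theorems below hold for every frame, every $T\ge2$ and all integers $d,Q\ge1$.

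**Theorem 3.1 (Stability lower bound).** *Let $1\le m\le\min\{d,T/2\}$ be an integer. There are a context distribution and a deterministic sequence of policies with the following property. For every $Q$-call estimator with a log-loss oracle, there are a class $\mathcal P$ and $P_\star\in\mathcal P$ such that $d_E(\mathcal P)\le d$, $\log|\mathcal P|=O(m\log^4(QT))$, and*

$$\mathbb E\,\mathrm{Stab}_T=\Omega\Big(\min\big\{d,\ \sqrt{m|S||A|T},\ T\big\}\Big).$$

For comparison, the plain log-loss minimizer satisfies, with probability at least $1-2\delta$,

$$\mathrm{Stab}_T\le\min\Big\{112Hd_E(\mathcal P)\log^2\tfrac{2TH|\mathcal P|}{\delta},\ \sqrt{8H|S||A|T\log(T+1)\log\tfrac{eTH|\mathcal P|}\delta},\ 2HT\Big\}.\tag2$$

The first term is Lemma 4.4 of Levy et al. (2024), the second is derived in Appendix B, and the third is trivial. For $Q=\mathrm{poly}(T)$ and $m=1$, Theorem 3.1 matches (2) up to logarithmic factors. Larger $m$ shows that the second term is also tight in $\log|\mathcal P|$.

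**Theorem 3.2 (Regret lower bound).** *Let $K\ge2$ and let $\mathcal C$ be finite. There is a fixed sequence of contexts with the following property. For every $Q$-call learner with a log-loss oracle, there are a class $\mathcal P$ and $P_\star\in\mathcal P$ such that $\log|\mathcal P|=O(\log^4(QT|S||A|))$ and*

$$\mathbb E\,\mathcal R_T=\Omega\Big(\min\big\{T,\sqrt{|\mathcal C||S||A|T}\big\}\Big).$$

Running a separate bandit algorithm in each context attains this rate without any oracle. For $Q=\mathrm{poly}(T)$, the same class admits regret $\widetilde O(\sqrt{|S||A|T})$ if the contexts are i.i.d. (Levy et al., 2026b), or if an online oracle is available (Levy et al., 2023).

These two theorems use zero probabilities, at which the log loss is infinite. The next one does not.

**Theorem 3.3 (Stronger oracles).** *Fix $\varepsilon\in(0,1)$. The following hold, with quantifiers as above, for classes whose success probabilities all lie in $[1/4,3/4]$. The algorithm may call both the log-loss and the least squares oracle.*

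*(a) With positive weights, $\mathbb E\,\mathrm{Stab}_T=\Omega(\min\{d,\sqrt{|S||A|T},T\}^{1-\varepsilon})$, where $d_E(\mathcal P)\le d$ and $\log|\mathcal P|=O_\varepsilon(\log^3(QT))$.*

*(b) With signed oracles, if $d\ge d_0(\varepsilon)$ and $T\ge d^{3+\varepsilon}$, then $\mathbb E\,\mathrm{Stab}_T=\Omega(d)$, where $d_E(\mathcal P)\le d$ and $\log|\mathcal P|\le(\log d)^{O(1/\varepsilon)}\log(QT)$.*

*(c) With signed oracles, if $K\ge2$, $|\mathcal C|\ge d_0(\varepsilon)$ and $T\ge|S||A||\mathcal C|^{2+\varepsilon}$, then $\mathbb E\,\mathcal R_T=\Omega(\sqrt{|\mathcal C||S||A|T})$, where $\log|\mathcal P|\le|S||A|(\log|\mathcal C|)^{O(1/\varepsilon)}\log(QT)$.*

**The hard classes.** A *slot* is a context together with a test pair. We use $N$ *points*, which own disjoint sets of slots of equal size. A *letter* from a finite alphabet $\Sigma$ lists the success probabilities at the slots of a point. Slots without an owner have success probability $1/4$. Each $f\in\Sigma^N$ therefore defines dynamics, and we identify the two.

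Fix an integer $B\ge2$ and let $L=\max\{1,\lceil\log_BN\rceil\}$. The *nodes* of level $l\in\{0,\dots,L\}$ are the nonempty sets $[N]\cap((r-1)B^{L-l},rB^{L-l}]$ with $r$ an integer. They form a tree whose leaves are the points. Each node $U$ receives a *mask* $M_U\subseteq\Sigma^U$, by one of two rules given in Section 4.

> **Construction 1 (Masking chain).**
>
> 1. Start with the partition of $[N]$ that consists of the root, and draw its mask.
> 2. For $j=0,1,\dots$, let $G_j$ be the product of the masks in the current partition. Let $U$ be the leftmost node of the partition that is not closed.
>    - *Split.* If $U$ has level less than $L$, replace it by its children and draw their masks.
>    - *Close.* If $U=\{i\}$ has level $L$, draw $f_\star(i)\in M_U$, replace $M_U$ by $\{f_\star(i)\}$, and set $j_i=j$.
>    - If all nodes are closed, set $J=j$ and stop.
> 3. Output $\mathcal P=G_0\cup\dots\cup G_J$ and $P_\star=f_\star$. Break ties in favor of the earliest $G_j$, and then lexicographically.

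The indices $j_i$ and $J\le(L+1)N$ are deterministic. At any time, at most $BL$ nodes of the partition are not closed. Hence

$$\log|\mathcal P|\le\log(J+1)+BL\max_U\log|M_U|.\tag3$$

## 4. Analysis

The analysis has four steps:

1. Show that if each set in the chain hides the next, then the oracle reveals nothing about the current point.
2. Build such a chain for positive weights.
3. Build such a chain for signed weights.
4. Charge a cost at each point and sum the costs.

We state the main claims here and prove them in Appendix A.

### A Key Technical Challenge

Up to a term shared by the whole class, an oracle call maximizes an additive score $g(f)=\sum_ig_i(f_i)$. Here $g_i$ is minus the loss on the records that describe transitions from the slots of point $i$ to $s_\pm$. We call $g$ a *query*, and write $g(G)=\max_{f\in G}g(f)$.

To hide $G_{j+1}$ we need $g(G_{j+1})\le g(G_j)$. Taking $G_{j+1}\subseteq G_j$ ensures this, but a nested chain that hides $N$ fresh bits must begin with $2^N$ functions. Our chain instead gains new functions at every split. To compensate, it commits to random values that an algorithm cannot anticipate.

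Let $\mathcal H_j$ denote the randomness drawn up to the definition of $G_j$. The chain is *$\eta$-masking* if every query $g$ that the oracle allows satisfies

$$\Pr\big[g(G_{j+1})>g(G_j)\mid\mathcal H_j\big]\le\eta\qquad\text{for all }j<J.$$

Closing a point gives $G_{j+1}\subseteq G_j$. It therefore suffices to compare, at each split, $M_U$ with the product of its children's masks.

### Step 1: Truncating the Oracle

Suppose that the episodes form $N$ consecutive blocks, and that the only owned slots that can be visited in block $i$ are those of point $i$. In the *ideal run*, calls made during block $i$ are answered by optimizing over $G_0\cup\dots\cup G_{j_i}$ only. This class is determined before $f_\star(i)$ is drawn.

**Lemma 4.1 (Hiding).** *For an $\eta$-masking chain, the real and ideal runs of a $Q$-call algorithm can be coupled to coincide with probability at least $1-QJ\eta$.*

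### Step 2: Masking Positive Weights

Let $\Sigma$ contain a neutral letter $\circ$ and two *signs* $\oplus,\ominus$. Each point is either *free* or *frozen* to a sign, and initially all points are free.

**Sparse rule**, with parameters $k\ge1$ and $\sigma\in(0,1)$. The mask $M_U$ consists of the vectors that take the frozen values at the frozen points and equal $\circ$ at all but at most $k$ free points. When $U$ splits, each of its free points is independently frozen, with probability $\sigma$, to a uniformly random sign.

Under this rule $|M_U|\le(N|\Sigma|)^k$. A point is still free when it is closed with probability $(1-\sigma)^L$. In that case $f_\star(i)$ may be drawn from any distribution on $\Sigma$.

**Lemma 4.2 (Sparse masks).** *Let $\kappa\in(1,\infty]$. Suppose that every query, normalized so that $g_i(\circ)=0$, satisfies $\min\{g_i(\oplus),g_i(\ominus)\}\le-\kappa\max_\Sigma g_i$ whenever $\max_\Sigma g_i>0$. If $\theta>0$ satisfies*

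$$(1-\sigma/2)e^\theta+(\sigma/2)e^{-\kappa\theta}\le1,\tag4$$

*then the sparse rule is $e^{-\theta k}$-masking.*

The hypothesis says that a wrong confident prediction loses more than a right one gains. The current mask solves any query on a few points exactly. A query on many points is penalized by the newly frozen signs.

### Step 3: Masking Signed Weights

Negative weights can reward confidence, so Lemma 4.2 no longer applies. We instead reveal each success probability one digit at a time. Let $B\ge3$ and $N\ge2$, and set

$$\alpha=\frac{10^{-5}}{\sqrt{B\log(9N)}},\qquad a_l=\frac{\alpha^l}8\ \ (0\le l<L),\qquad a_L=\Delta\in\Big(0,\frac{\alpha^L}8\Big].$$

The letters are the numbers $\frac12+\sum_{l=0}^La_l\xi_l\in[1/4,3/4]$, with digits $\xi_l\in\{-1,0,1\}$. We identify the digits with $\mathbb F_3$. At a node of level $l$, the digits $\xi_0,\dots,\xi_{l-1}$ of each point are already fixed. A *completion* is a letter with these leading digits.

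For each node $U$ of level $l$, fix a multiset $\Omega_U$ of vectors in $(\mathbb F_3^{L+1-l})^U$ whose coordinates are uniform and 4-wise independent. We can take $|\Omega_U|\le(9N)^4$. Indeed, take the smallest field of characteristic three with at least $\max\{N,3^{L+1}\}$ elements, evaluate all polynomials of degree at most three at $|U|$ distinct elements, and project the values linearly onto $\mathbb F_3^{L+1-l}$.

**Digit rule**, with parameter $k\ge1$. Draw a uniform shift $\zeta_U\in(\mathbb F_3^{L+1-l})^U$. A vector of completions belongs to $M_U$ if $U$ can be cut into at most $3k+1$ intervals, on each of which its remaining digits agree with a member of $\zeta_U+\Omega_U$. When $U$ splits, the digit $\xi_l$ of each of its points is drawn uniformly and independently, and the children receive fresh shifts.

A member of $M_U$ is specified by its cuts and its members of $\Omega_U$. The number of these descriptions is at most

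$$(N|\Omega_U|)^{3k+1}\le e^{20k\log(9N)}.\tag5$$

**Lemma 4.3 (Digit masks).** *The digit rule is $3e^{-k/10^6}$-masking for signed log-loss and signed least squares queries.*

The children together have up to $B$ times as many intervals as their parent, which increases their advantage by a factor of about $\sqrt B$. However, their amplitude is smaller by the factor $\alpha$. No allowed score can respond to the small digits while ignoring the large one.

### Step 4: Deriving the Lower Bounds

In the ideal run, the algorithm can learn the closing draw of $f_\star(i)$ only from the trajectories of block $i$. For the stability bounds, the policy in block $i$ probes the slots of point $i$, and each slot with a fresh value costs a constant. For the regret bounds, each point is a context, and closing it draws a fresh hard $K$-armed bandit. Summing over the points and applying Lemma 4.1 proves the theorems (Appendix A.4).

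## 5. Discussion and Conclusion

The Eluder dimension in the stability lemma of Levy et al. (2024) is a necessary cost of accessing the class through the log-loss oracle. Polynomially many additional calls do not reduce it. This is consistent with the Eluder-free regret bounds for i.i.d. contexts, which never require a small stability error. Once the contexts arrive in a prescribed order, the obstruction affects the regret as well.

Our bounds are worst-case oracle bounds, and they do not restrict algorithms that exploit the structure of a particular class. When $\log|\mathcal P|$ is polynomial in $T$, our term $d$ and the first term of (2) differ by powers of $\log|\mathcal P|$, and we do not close this gap. For signed oracles, our bounds require the stated lower bounds on $T$.

## Appendix A. Proofs

### A.1 Truncating the Oracle (Step 1)

**Proof of Lemma 4.1.** Let $\omega$ collect the algorithm's coins, the contexts, and the uniform variables that generate the transitions. It is independent of the chain. Use the same $\omega$ and the same chain in both runs.

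Consider the $q$-th query $g$ of the ideal run. The event that it occurs in block $i$, and the query itself on that event, are determined by $\omega$ and $\mathcal H_{j_i+1}$. On this event, for each $j\ge j_i+1$, conditioning on $\omega$ and $\mathcal H_j$ fixes $g$. Hence $g(G_{j+1})>g(G_j)$ has conditional probability at most $\eta$. Also $G_{j_i+1}\subseteq G_{j_i}$.

So, except with probability $J\eta$, we have $g(G_j)\le g(G_{j_i})$ for all $j\ge j_i$, where $i$ is the block of the query. The earliest set containing a maximizer then has index at most $j_i$, and the two oracles give the same answer. Take a union bound over $q\le Q$. If the oracles agree on all queries of the ideal run, the runs coincide. ∎

### A.2 Masking Positive Weights (Step 2)

**Proof of Lemma 4.2.** Fix a query and a node $U$ that is about to split. Points that are already frozen contribute equally before and after the split, so we consider only the free points. Put $\gamma_i=\max_\Sigma g_i\ge0$. If at most $k$ of these numbers are positive, then $M_U$ attains $\sum_i\gamma_i$, which no vector exceeds.

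Otherwise let $\lambda>0$ be the $k$-th largest $\gamma_i$. The mask attains the sum of the $k$ largest, which equals

$$k\lambda+\sum_i(\gamma_i-\lambda)_+.$$

Points with $\gamma_i=0$ contribute at most zero to any vector. For every other point, let $u_i=\min\{\gamma_i,\lambda\}/\lambda\in(0,1]$, and choose a *bad sign* whose score is at most $-\kappa\gamma_i$. Set $Z_i=-\kappa$ if the split freezes $i$ to its bad sign, and $Z_i=1$ otherwise. Every vector $f$ in the product of the children's masks satisfies

$$g_i(f_i)\le(\gamma_i-\lambda)_++\lambda u_iZ_i.$$

A strict improvement therefore requires $\sum_iu_iZ_i>k$. The $Z_i$ are independent, and each equals $-\kappa$ with probability $\sigma/2$. By Jensen's inequality and (4),

$$\mathbb Ee^{\theta u_iZ_i}\le(\mathbb Ee^{\theta Z_i})^{u_i}\le1.$$

Markov's inequality bounds the probability of an improvement by $e^{-\theta k}$. ∎

### A.3 Masking Signed Weights (Step 3)

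We first show that the next digit accounts for most of the variation of a score.

**Lemma A.1.** *Let $\phi(v)=w\log v+w'\log(1-v)$ or $\phi(v)=wv+w'v^2$, with $w,w'\in\mathbb R$. Suppose that $I=[u-2a,u+2a]\subseteq[1/4,3/4]$. Let $o$ be the largest minus the smallest of $\phi(u-a),\phi(u),\phi(u+a)$. Then $|\phi'|\le6o/a$ on $I$.*

*Proof.* We have $\phi'=\psi p$, where $p$ is affine and $\psi(v)$ is $1/(v(1-v))$ or $1$. On $I$ we have $\psi_{\max}/\psi_{\min}\le4/3$. Let $\bar p=\max|p(u\pm a)|$, so that $|p|\le2\bar p$ on $I$. The function $p$ does not change sign between $u$ and the endpoint that attains $\bar p$. Integrating over this segment gives $o\ge\psi_{\min}a\bar p/2$. Hence $|\phi'|\le2\psi_{\max}\bar p\le16o/(3a)$. ∎

**Proof of Lemma 4.3.** Fix a query and a node $U$ of level $l<L$ that is about to split. For $i\in U$, let $u_i$ be the completion whose remaining digits are zero. The interval $[u_i-2a_l,u_i+2a_l]$ lies in $[1/4,3/4]$. Let $o_i$ be the quantity in Lemma A.1 for $\phi=g_i$, $u=u_i$ and $a=a_l$.

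A completion $v$ with next digit $\xi$ is within $2\alpha a_l$ of $u_i+a_l\xi$. Therefore

$$|g_i(v)-g_i(u_i+a_l\xi)|\le12\alpha o_i\le o_i/4.\tag6$$

This has three consequences.

- The scores of all completions lie in an interval of length $2o_i$.
- If $o_i>0$, there are a *best* and a *worst* digit such that every completion with the worst digit scores at least $o_i/2$ below every completion with the best one.
- The score of a uniform completion has variance at least $\frac12\cdot\frac29\cdot\frac{o_i^2}4=o_i^2/36$, as we see by comparing two independent completions.

If at most $k$ points have $o_i>0$, cut $U$ so that they are singletons. Every completion is available on a singleton, and the other scores are constant. Thus $M_U$ attains the maximum over all vectors of completions, and no improvement is possible.

Otherwise let $U^+$ consist of $k$ points with the largest $o_i$, and let $U^-=U\setminus U^+$. Define

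$$\lambda=\min_{i\in U^+}o_i>0,\qquad\rho^2=\sum_{i\in U^-}o_i^2,\qquad\tau^2=\lambda^2+\rho^2/k.$$

Let $g_i^{\max}$ and $\bar g_i$ be the maximum and the mean of $g_i$ over completions, and put $Z=\sum_{U^+}g_i^{\max}+\sum_{U^-}\bar g_i$.

*The parent's score.* Give point $i$ the mass $\min\{o_i,\lambda\}^2\le\tau^2$. The total mass is $k\tau^2$. Scan $U$ from the left, ending an interval as soon as its mass reaches $\tau^2$. This produces at most $k+1$ intervals, each of mass at most $2\tau^2$. Isolating the points of $U^+$ adds at most $2k$ intervals. On these singletons choose the best completion.

Consider any other interval $I\subseteq U^-$, and write $\rho_I^2=\sum_{i\in I}o_i^2\le2\tau^2$. We use the fourth moment method (Berger, 1997). Draw the remaining digits of $f$ uniformly from $\zeta_U+\Omega_U$. Let $X_i=g_i(f_i)-\bar g_i$ and $X=\sum_{i\in I}X_i$. Then $\mathbb EX=0$ and $\mathbb EX^2\ge\rho_I^2/36$. Moreover,

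$$\mathbb EX_i^4\le4o_i^2\,\mathbb EX_i^2\le144(\mathbb EX_i^2)^2,$$

so 4-wise independence gives $\mathbb EX^4\le147(\mathbb EX^2)^2$. By Hölder's inequality, $\mathbb E|X|\ge\sqrt{\mathbb EX^2/147}$. Hence

$$\max X\ge\tfrac12\mathbb E|X|\ge\frac{\rho_I}{150}\ge\frac{\rho_I^2}{250\tau}.$$

The mask may use a different member of $\zeta_U+\Omega_U$ on each interval. Summing over the intervals,

$$g(M_U)\ge Z+\frac{\rho^2}{250\tau}.\tag7$$

*The children's score.* Let $\tilde g_i$ be the mean of $g_i$ over the completions that have the newly drawn digit. We apply Hoeffding's inequality three times, using $\rho^2\le k\tau^2$.

1. Except with probability $e^{-k/18}$, at least $k/6$ points of $U^+$ draw their worst digit. Every new vector then scores at most $\sum_{U^+}g_i^{\max}-k\lambda/12$ on $U^+$.

2. The variables $\tilde g_i-\bar g_i$ are independent and centered, with ranges of length at most $2o_i$. Hence $\sum_{U^-}(\tilde g_i-\bar g_i)\le k\tau/500$, except with probability $e^{-k/(5\cdot10^5)}$.

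3. Condition on the new digits, and fix a description of one member of each child's mask. Because the shifts are fresh, the resulting vector $f$ has independent, uniform remaining digits. By (6), the variables $g_i(f_i)-\tilde g_i$ are centered, with ranges of length at most $24\alpha o_i$. By (5) and a union bound, every new vector satisfies $\sum_{U^-}(g_i(f_i)-\tilde g_i)\le k\tau/500$, except with probability
$$\exp\Big(20Bk\log(9N)-\frac{k}{7.2\cdot10^7\alpha^2}\Big)\le e^{-k}.$$

When all three bounds hold, every new vector scores at most $Z-k\lambda/12+k\tau/250$. Since $k\tau=(k\lambda^2+\rho^2)/\tau\le k\lambda+\rho^2/\tau$, this is at most the right side of (7). The three failure probabilities sum to at most $3e^{-k/10^6}$. ∎

### A.4 Lower Bounds (Step 4)

In each proof we choose $k$ so that the chain is $\eta$-masking for $\eta=10^{-4}/(QJT)$. We count only the episodes in the $N$ blocks, and for the stability error we count only the owned slots. The omitted terms are nonnegative, and the counted cost lies in $[0,2T]$.

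By Lemma 4.1, the expected costs of the real and ideal runs differ by at most $2\cdot10^{-4}$. Every ideal cost below exceeds $10^{-3}$, so the real cost is at least half of it. Averaging over the chain then gives a fixed class, tie-breaking order and $P_\star$. It remains to bound the ideal cost.

To analyze block $i$, we condition on $\mathcal H_{j_i}$ and the earlier blocks. These blocks depend only on $\mathcal H_{j_i}$ and $\omega$. Thus $f_\star(i)$ retains the distribution used to close point $i$, and the oracle of block $i$ is a fixed function.

**Proof of Theorem 3.1.** Let

$$N=\Big\lfloor\min\big\{d/m,\ T/m,\ \sqrt{KT/(2m)}\big\}\Big\rfloor\ge1.$$

Use the uniform distribution on $m$ groups of $\lceil N/K\rceil$ contexts. Point $i$ owns the $i$-th slot of each group. By (1), $d_E(\mathcal P)\le mN\le d$.

Each block has $|\mathcal C|$ episodes. The blocks fit, because $N|\mathcal C|\le\max\{mN,2mN^2/K\}\le T$. In block $i$, the policy goes to the slot of point $i$ if the context has one, and to an idle action otherwise.

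Let $\Sigma=\{0,1\}^m\cup\{\circ\}$, where $\circ,\oplus,\ominus$ are the constant vectors $1/2$, $1$ and $0$. A free point is closed with a uniform letter from $\{0,1\}^m$. If $g_i$ involves any record, then one of the signs gives that record probability zero. So Lemma 4.2 applies with $\kappa=\infty$. Take

$$B=2,\qquad\sigma=\frac1{2L},\qquad\theta=\frac\sigma2,\qquad k=\lceil4L\log(1/\eta)\rceil.$$

Then (4) holds, and (3) gives $\log|\mathcal P|=O(m\log^4(QT))$. Each point is free when closed with probability $(1-\sigma)^L\ge1/2$.

Suppose that point $i$ is free. Fix one of its slots, and condition on the values of the others. Before episode $r$ of the block, the slot's context has not appeared in the block with probability $(1-1/|\mathcal C|)^{r-1}$. In that case the estimator's view does not depend on the slot's value. The slot has weight $1/|\mathcal C|$ in the error of the episode, and its two possible distributions are at squared Hellinger distance $2$. By Lemma B.1, its expected cost over the block is at least

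$$\frac24\sum_{r=1}^{|\mathcal C|}\frac1{|\mathcal C|}\Big(1-\frac1{|\mathcal C|}\Big)^{r-1}\ge\frac{1-1/e}2.\tag8$$

The total is at least $0.15\,mN$. Finally, $mN\ge\frac12\min\{d,T,\sqrt{mKT/2}\}$ and $K\ge|S||A|/8$. ∎

**Proof of Theorem 3.2.** Let $N=\min\{|\mathcal C|,T\}$, $n=\lfloor T/N\rfloor$ and $\Delta=\frac18\min\{1,\sqrt{K/n}\}$. Point $i$ owns all $K$ slots of context $i$, and block $i$ presents this context $n$ times.

The alphabet consists of the constant vectors $1/2$, $1$ and $0$, together with the $K$ vectors that equal $1/2+\Delta$ in one coordinate and $1/2$ elsewhere. A free point is closed with a uniform choice among these $K$ vectors. Use the sparse rule with the parameters of the previous proof. By (3), $\log|\mathcal P|=O(\log^4(QTK))$.

Each point is free with probability at least $1/2$, and by Lemma B.2 a free point costs at least $n\Delta/4$. The total is at least $\frac N{64}\min\{n,\sqrt{Kn}\}$. The claim follows from $Nn\ge T/2$. ∎

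**Proof of Theorem 3.3(a).** Repeat the proof of Theorem 3.1 with $m=1$ and $(\ominus,\circ,\oplus)=(1/4,1/2,3/4)$. For a single record of weight one, the normalized scores of the two signs are as follows, in some order:

- For the log loss, they are $\log\frac32$ and $-\log2$.
- For least squares, they are $x-\frac1{16}$ and $-x-\frac1{16}$, with $|x|\le\frac14$.

In both cases $\frac32g_i(\oplus)+g_i(\ominus)\le0$ and $g_i(\oplus)+\frac32g_i(\ominus)\le0$. Positive combinations preserve these inequalities, so Lemma 4.2 applies with $\kappa=3/2$. Condition (4) holds for $\sigma=0.9$ and $\theta=0.1$, since $0.55e^{0.1}+0.45e^{-0.15}<0.996$.

Take $B=\lceil10^{1/\varepsilon}\rceil$ and $k=\lceil10\log(1/\eta)\rceil$. Then (3) gives $\log|\mathcal P|=O_\varepsilon(\log^3(QT))$. A point remains free with probability $10^{-L}\ge N^{-\varepsilon}/10$. In (8), the squared distance $2$ is replaced by $2-\sqrt3$. The total cost is at least $0.004N^{1-\varepsilon}$. ∎

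**Proof of Theorem 3.3(b,c).** Use the digit rule with $B=\lceil(10^{10}\log(9N))^{2/\varepsilon}\rceil$. For $N\ge d_0(\varepsilon)$,

$$\alpha^{-2L}\le B^{L(1+\varepsilon/2)}\le(BN)^{1+\varepsilon/2}\le N^{1+\varepsilon}/2.\tag9$$

In both parts, each block has $n=\lfloor T/N\rfloor\ge T/(2N)$ episodes.

*Part (b).* Let $N=d$, and arrange the contexts, slots and policies as in Theorem 3.1 with $m=1$. Then $|\mathcal C|\le N$ and $d_E(\mathcal P)\le d$. Set $\Delta=\frac18\sqrt{|\mathcal C|/n}$. By (9) and $T\ge N^{3+\varepsilon}$, we have $\Delta\le\alpha^L/8$, as required. Lemma 4.3 allows $k=O(\log(QT))$, and (3) and (5) give the bound on $\log|\mathcal P|$.

Close each point by drawing its last digit uniformly from $\{0,1\}$. Its success probability is then $u$ or $u+\Delta$, where $u$ is determined by $\mathcal H_{j_i}$. These two Bernoulli distributions have KL divergence at most $16\Delta^2/3$ and squared Hellinger distance at least $\Delta^2$.

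The slot is visited $n/|\mathcal C|$ times in expectation. The two laws of the block therefore have KL divergence at most $1/12$, and total variation distance at most $1/4$ by Pinsker's inequality. By Lemma B.1, each block costs at least

$$\frac n{|\mathcal C|}\cdot\frac{\Delta^2}4\cdot\frac34=\frac3{1024}.$$

Summing over the $d$ blocks proves (b).

*Part (c).* Let $N=|\mathcal C|$, and arrange the slots and blocks as in Theorem 3.2. Set $\Delta=\frac18\sqrt{K/n}$. By (9) and $T\ge KN^{2+\varepsilon}$, we have $\Delta\le\alpha^L/8$.

Replace each mask $M_U$ by the product $M_U^K$, with one factor for each test pair. The factors share the drawn digits and shifts, but a vector of the mask may use a different member of $M_U$ in each factor. Scores are additive over the factors. Lemma 4.3 and a union bound thus show that the chain is $3Ke^{-k/10^6}$-masking. Since $K\le T$, we can again take $k=O(\log(QT))$. The bound on $\log|\mathcal P|$ is multiplied by $K$.

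Close a point by setting the last digit to $1$ at a uniformly random test pair and to $0$ at the others. All test pairs then have a common success probability $u$, except for one with $u+\Delta$. By Lemma B.2, the total regret is at least $Nn\Delta/4=\Omega(\sqrt{NKT})$. ∎

## Appendix B. Auxiliary Lemmas

The arguments in this appendix are standard and are included for completeness.

**Lemma B.1 (Two-point bound).** *Let $b\in\{0,1\}$ be uniform, and let $\widehat p$ be computed from data with law $\mathbb Q_b$. For all distributions $p_0,p_1$,*

$$\mathbb E\,D_H^2(\widehat p,p_b)\ge\tfrac14D_H^2(p_0,p_1)\big(1-\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\big).$$

*Proof.* The triangle inequality gives $D_H^2(\widehat p,p_0)+D_H^2(\widehat p,p_1)\ge\frac12D_H^2(p_0,p_1)$. Integrate this against $\frac12\min\{\mathbb Q_0,\mathbb Q_1\}$. ∎

**Lemma B.2 (after Auer et al., 2002).** *Let $K\ge2$ Bernoulli arms have mean $u$, except for a uniformly random one with mean $u+\Delta$. Suppose that $u,u+\Delta\in[1/4,3/4]$ and $0<\Delta\le\frac18\sqrt{K/n}$. Every algorithm has expected regret at least $n\Delta/4$ over $n$ rounds, even if idle arms of mean $1/4$ are available.*

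*Proof.* Let $n_j$ be the number of pulls of arm $j$. Write $\mathbb E_j$ for the expectation when arm $j$ is best, and $\mathbb E_0$ for the expectation when all $K$ means equal $u$. A pull of arm $j$ contributes at most $16\Delta^2/3$ to the KL divergence between these laws. Pinsker's inequality gives

$$\mathbb E_jn_j\le\mathbb E_0n_j+n\Delta\sqrt{8\,\mathbb E_0n_j/3}.$$

By concavity, the average over $j$ is at most $n/K+n\Delta\sqrt{8n/(3K)}\le3n/4$. Every other pull costs at least $\Delta$. ∎

**The second term of (2).** This is a coverage argument of the kind used by Foster et al. (2024) and Block et al. (2024). For a fixed context, let $q_t(s,a)$ be the probability that $\pi_t$ visits $(s,a)$ under $P_\star$. Let $n_t=\sum_{i\le t}q_i$, and let $e_t(s,a)\le2$ be the squared Hellinger error of $\widehat P_t$ at $(s,a)$.

Corollary 4.3 of Levy et al. (2024) states that, with probability at least $1-\delta$, the log-loss minimizer satisfies

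$$\mathbb E_c\sum_{s,a}n_{t-1}e_t\le2H\log(TH|\mathcal P|/\delta)\qquad\text{for all }t\le T.$$

Since $\sum_{s,a}q_te_t\le2H$, it follows that $\mathbb E_c\sum_{s,a}n_te_t^2\le4H\log(eTH|\mathcal P|/\delta)$. Also, because $q_t\le1$,

$$\sum_t\frac{q_t^2}{n_t}\le\sum_t\frac{q_t}{1+n_{t-1}}\le2\sum_t\log\frac{1+n_t}{1+n_{t-1}}\le2\log(T+1),$$

where terms with $q_t=0$ are omitted. By the Cauchy–Schwarz inequality,

$$\mathrm{Stab}_T^2\le\Big(\mathbb E_c\sum_{t,s,a}\frac{q_t^2}{n_t}\Big)\Big(\mathbb E_c\sum_{t,s,a}n_te_t^2\Big)\le8H|S||A|T\log(T+1)\log\frac{eTH|\mathcal P|}\delta.\qquad∎$$
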